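# Invasibility is equivalent to robust persistence in Caputo population systems, with an application to a fractional-order lung cancer model

Claude

*Autonomous unpublished manuscript*

**MSC:** 34A08, 37A30, 47J22, 92D25

**Keywords:** Caputo derivative; Robust persistence; Invasion exponent; Heteroclinic cycle; Monotone inclusion; Lung cancer

**Abstract.** We consider finitely many interacting populations governed by Caputo equations of orders in $(0,1)$. Each population may consist of irreducibly coupled classes, and auxiliary variables are allowed. We prove that solutions confined to compact sets persist robustly if and only if every ergodic state with a missing population can be invaded. Robustness refers to bounded time-dependent perturbations that are eventually small. No monotonicity, Lyapunov function or acyclicity is assumed. The equivalence fails at order one: the attracting May–Leonard cycle is a counterexample there, whereas the same system is permanent for all orders below one. For unstructured populations with locally Lipschitz per capita rates that are monotone or of gradient type on each proper face, and with all orders below one, the criterion says that a normal cone inclusion has no boundary solution. As an application, we find the exact robust permanence thresholds of a fractional-order lung cancer model.

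## 1. Introduction

Many fractional-order models of tumours, epidemics and ecosystems have the form

$$
{}_0^cD_t^{\gamma_j}x_j=f_j(X)\quad(1\le j\le m),\qquad f_i(X)=G_i(X)x_i\quad(1\le i\le n), \tag{1.1}
$$

where $X=(x_1,\dots,x_m)$. The vectors $x_i\in\mathbb R_+^{d_i}$, $i\le n$, are populations divided into $d_i$ classes. The remaining $x_j$ are scalar auxiliary variables, such as a resource or an immune level, with values in open intervals $U_j$. We write $\mathcal C=\prod_{i\le n}\mathbb R_+^{d_i}\times\prod_{j>n}U_j$. The basic question about (1.1) is whether all the populations survive.

If every $d_i=1$, put $\mathcal K=-(G_1,\dots,G_n,f_{n+1},\dots,f_m)$. The equilibria at which no missing population has a positive growth rate are then the solutions of the problem

$$
\text{find } e\in\mathcal C\text{ such that } 0\in\mathcal Ke+N_{\mathcal C}(e), \tag{1.2}
$$

where $N_{\mathcal C}$ is the normal cone. Izuchukwu, Amilo, Sadri, Yao and Yao [1] proposed to study a lung cancer model of type (1.1) through a normal cone inclusion, solved by reflected forward–backward splitting. Their inclusion is built from $f$ rather than $\mathcal K$. It concerns only equilibria, and $f$ is in fact not monotone (see Section 4.2). This leaves open what a static problem such as (1.2) can tell us about the fate of a system with memory.

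For ordinary differential equations, survival is the subject of persistence theory. Invasibility of the boundary states is necessary for robust persistence [2], but it is not sufficient. The standard counterexample is the May–Leonard system [3],

$$
G_i(X)=1-x_i-\alpha x_{i+1}-\beta x_{i+2},\qquad i\in\mathbb Z/3\mathbb Z,\quad 0<\alpha<1<\beta. \tag{1.3}
$$

Each of its boundary equilibria can be invaded, yet for $\alpha+\beta>2$ a heteroclinic cycle in the boundary attracts positive solutions. Sufficient conditions therefore contain a further hypothesis. One option is acyclicity of the boundary dynamics [4,5] or of the invasion graph [6]. Another is a weighted inequality between growth and decay rates [2,7–10].

For Caputo systems there is an additional obstacle: in general they define no semiflow on $\mathcal C$ [11], although they define one on a space of functions [12]. Global results are available when a Lyapunov function is known [13] or the system is cooperative [14]; see [15] for cooperative equations with infinite delay. We know of no general persistence criterion for (1.1).

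In this paper we give a necessary and sufficient one. Suppose that the populations have orders below one and irreducibly coupled classes. Theorem 3.7 shows that solutions confined to compact sets persist, robustly under eventually small perturbations, exactly when each ergodic boundary state can be invaded. Thus the further hypotheses of the classical theory disappear. Theorem 4.2 gives conditions on the proper faces under which (1.2) alone decides the question. They hold for every self-limited three-species Lotka–Volterra system. Theorem 4.4 treats the model of [1].

The reason for sufficiency is that a Caputo population can grow exponentially but can decay only polynomially. The product of the populations is therefore an average Lyapunov function in the sense of Hofbauer [7] and Hutson [8], with no weights to balance.

Necessity is harder, because invasion exponents are never negative. We treat the linearized equation as a random pinning model and use the rare-stretch argument from that subject [16]. This leads to Lemma 3.6, a counterpart for bounded stationary matrix coefficients of a theorem that Mourrat [17] proved for independent scalar disorder. We then close a recurrent orbit, in the spirit of Mañé [18].

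## 2. Preliminaries

For vectors and matrices, $|\cdot|$ is the sum of the absolute values of the entries, and inequalities are entrywise. The vector of ones is $\mathbf 1$. Positive constants $c,C$ may change from line to line.

**Definition 2.1.** Let $\gamma\in(0,1]$, let $x$ be continuous, and let $v$ be measurable and locally bounded. We write ${}_0^cD_t^\gamma x=v$ if

$$
x(t)=x(0)+\frac1{\Gamma(\gamma)}\int_0^t(t-u)^{\gamma-1}v(u)\,du .
$$

For $M>0$, with $E_\gamma$ the Mittag-Leffler function, set

$$
S(t)=E_\gamma(-Mt^\gamma),\qquad p=-S',\qquad (\mathcal Pw)(t)=\int_0^\infty p(r)w(t-r)\,dr .
$$

A subscript $j$ on these symbols means that $\gamma=\gamma_j$.

**Lemma 2.2.**

(a) *The function $p$ is a positive, decreasing, convex probability density. If $\gamma<1$, then $p(t)\asymp t^{-1-\gamma}$ and $S(t)\asymp t^{-\gamma}$ for $t\ge1$, and $Mp(t)\to\nu(t):=\gamma t^{-1-\gamma}/\Gamma(1-\gamma)$ for each $t>0$ as $M\to\infty$.*

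(b) *The equation ${}_0^cD_t^\gamma x=v$ is equivalent to*

$$
x(t)=S(t)x(0)+\int_0^tp(t-u)\Big(x(u)+\frac{v(u)}M\Big)du. \tag{2.1}
$$

(c) *Let $y,v$ be bounded and continuous on $\mathbb R$. If $y=\mathcal P(y+v/M)$ for one $M$, then this holds for all $M$, and, with bounded convergence,*

$$
v(t)=\lim_{M\to\infty}\int_0^\infty Mp(r)\big(y(t)-y(t-r)\big)dr. \tag{2.2}
$$

**Proof.** Part (a) follows from the complete monotonicity and the asymptotic expansion of $E_\gamma(-t^\gamma)$, and (b) is the variation of constants formula [19,20]. The Laplace transform of $p/M$ is $(z^\gamma+M)^{-1}$. Hence the operators $R_M=\mathcal P/M$ satisfy $R_M-R_{M'}=(M'-M)R_{M'}R_M$, which gives the first claim in (c). The integral in (2.2) equals $\mathcal Pv(t)$, and $p$ is an approximate identity as $M\to\infty$. □

By (2.1), an eventual upper bound for $x+v/M$ is an upper bound for $\limsup x$. The same holds for lower bounds and $\liminf x$.

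We use Birkhoff's theorem, the ergodic decomposition and Poincaré's recurrence theorem [21]. Applying the last of these to the preimages of a countable base gives the following statement.

**Lemma 2.3.** *Let $\tau$ preserve a probability measure, and let $W$ be a measurable map into a separable metric space. For almost every $y$ there are integers $L_k\to\infty$ with $W(\tau^{L_k}y)\to W(y)$.*

## 3. Description of the invasion criterion and its persistence analysis

We work under the following conditions.

**Assumption 3.1.**

(a) $\gamma_i\in(0,1)$ for $i\le n$, and $\gamma_j\in(0,1]$ for $j>n$.

(b) All $G_i$ and $f_j$ are continuous on $\mathcal C$.

(c) The off-diagonal entries of each $G_i$ are nonnegative. Those that are positive throughout $\mathcal C$ form a strongly connected directed graph on $\{1,\dots,d_i\}$. This condition is void if $d_i=1$.

**Definition 3.2.** An *$\eta$-solution* is a continuous map $X:[0,\infty)\to\mathcal C$, with all population entries positive, such that

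$$
{}_0^cD_t^{\gamma_i}x_i=\big(G_i(X)+\xi_i(t)\big)x_i\quad(i\le n),\qquad {}_0^cD_t^{\gamma_j}x_j=f_j(X)+\xi_j(t)\quad(j>n).
$$

Here $\xi$ is bounded and measurable, $\limsup_{t\to\infty}|\xi(t)|\le\eta$, and the off-diagonal entries of $G_i(X)+\xi_i$ are nonnegative.

System (1.1) is *robustly persistent* if for every compact $\mathcal Q\subset\mathcal C$ there are $\eta,\varepsilon>0$ such that

$$
\text{every $\eta$-solution that eventually stays in $\mathcal Q$ satisfies } x_i(t)\ge\varepsilon\mathbf 1\text{ for all $i\le n$ and all large }t. \tag{3.1}
$$

It is *robustly permanent* if, in addition, for some $\eta>0$ all $\eta$-solutions eventually stay in one compact set.

By (2.1) with $M$ large, population entries that start positive remain positive. So every global solution of (1.1) with positive initial populations is an $\eta$-solution.

**Criterion 3.3.** *Every ergodic boundary state is invadable.*

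**Description of Criterion 3.3.**

*Step 1: Orbits.* An *orbit* is a continuous map $y$ from $\mathbb R$ into a compact subset of $\mathcal C$ such that

$$
y_j=\mathcal P_j\big(y_j+f_j(y)/M\big),\qquad 1\le j\le m. \tag{3.2}
$$

Orbits are the solutions whose memory reaches back to $-\infty$, and the constant orbits are the equilibria. By Lemma 2.2(c), the notion does not depend on $M$.

Let $\Omega(\mathcal Q)$ be the set of orbits in a compact set $\mathcal Q$, with the topology of locally uniform convergence. Convolution with $p_j$ maps uniformly bounded families to equicontinuous ones, and (3.2) passes to limits by dominated convergence. Hence $\Omega(\mathcal Q)$ is compact. The shifts $\tau_ty=y(t+\cdot)$ form a continuous flow on it.

Given $\mathcal Q$, fix $M\ge2+2\max_i\max_{\mathcal Q}|G_i|$ so large that $x_j+f_j(X)/M\in U_j$ for $X\in\mathcal Q$ and $j>n$. For $y\in\Omega(\mathcal Q)$ put

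$$
b_i(t)=\mathrm{Id}+G_i(y(t))/M,
$$

so that $y_i=\mathcal P_i(b_iy_i)$. With $b=b_i$ and $d=d_i$, there is $c_0>0$, independent of $y$, such that

$$
b\ge\tfrac12\mathrm{Id},\qquad b\mathbf 1\le\tfrac32\mathbf 1,\qquad b^{\top}\mathbf 1\le\tfrac32\mathbf 1,\qquad b(t_d)\cdots b(t_1)\ge c_0\mathbf 1\mathbf 1^{\top}\ \text{ for all }t_1,\dots,t_d. \tag{3.3}
$$

For the last inequality, join two classes by a path in the graph of Assumption 3.1(c), and pad the path with diagonal entries.

In particular, $y_i\ge c_0(\mathcal P_i^{\,d}|y_i|)\mathbf 1$. If one entry of $y_i$ vanishes at time $t$, then $y_i$ vanishes before $t$. It also vanishes afterwards, by uniqueness for linear Volterra equations. Thus either $y_i\equiv0$, and we call population $i$ *absent*, or all its entries are always positive, and we call it *present*.

*Step 2: Boundary states.* The orbits with an absent population form a compact invariant set $\Omega_0(\mathcal Q)$. An *ergodic state* is an ergodic invariant probability measure $\pi$ on some $\Omega(\mathcal Q)$. Each population is then almost surely present or almost surely absent. We call $\pi$ a *boundary state* if some population is absent.

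*Step 3: Invasion.* For an orbit $y$, let $\phi_i$ solve ${}_0^cD_t^{\gamma_i}\phi_i=G_i(y(t))\phi_i$ with $\phi_i(0)=\mathbf 1$. The *invasion exponent* is

$$
\Lambda_i(y)=\limsup_{T\to\infty}\frac1T\log\int_0^T|\phi_i(t)|\,dt .
$$

A boundary state $\pi$ is *invadable* if $\pi\{\Lambda_i>0\}>0$ for some absent $i$. At an equilibrium $e$, let $\lambda_i$ be the Perron eigenvalue of $G_i(e)$. Comparison with its positive eigenvector gives $|\phi_i(t)|\asymp E_{\gamma_i}(\lambda_it^{\gamma_i})$. Therefore $\Lambda_i(e)>0$ if and only if $\lambda_i>0$.

For the analysis, fix $\gamma\in(0,1)$ and a measurable $b$ satisfying (3.3). A *chain* is a finite sequence $t_1<\dots<t_k$ with $k\ge1$. For a bounded interval $J$ and $\theta\in(0,1]$, define the total weight of the chains in $J$ by

$$
Z^\theta(J)=\sum_{k\ge1}\theta^k\int_{t_1<\dots<t_k\text{ in }J}\mathbf 1^{\top}b(t_k)\cdots b(t_1)\mathbf 1\prod_{l=1}^{k-1}p(t_{l+1}-t_l)\,dt_1\cdots dt_k .
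$$

We put $Z=Z^1$, and write $Z_i(y;J)$ when $b=b_i$ and $\gamma=\gamma_i$.

**Lemma 3.4.** *The following hold, with constants depending only on $\gamma,M,d,c_0$.*

(a) *$|J|/2\le Z(J)<\infty$ and $Z^{1/3}(J)\le d|J|$. Moreover, $Z(J)$ increases with $J$ and is continuous under uniform convergence of $b$ on $J$.*

(b) *Let $L\ge1$ and $a_{k+1}-a_k\ge L+1$ for $k<l$. Then*

$$
Z([a_1,a_l+L])\ge\prod_{k=1}^lZ([a_k,a_k+L])\prod_{k=1}^{l-1}c\,(a_{k+1}-a_k)^{-1-\gamma}.
$$

(c) *Let $T\ge1$. Let $x\ge0$ be continuous, with $x(t)\ge\int_{s-1}^tp(t-u)b(u)x(u)\,du$ for $s\le t\le s+T+2$. Write $\underline x(t)$ for the minimum of all entries of $x$ over $[t-1,t]$. Then*

$$
\underline x(s+T+2)\ge c\,T^{-2-2\gamma}Z([s,s+T])\,\underline x(s).
$$

(d) *For every orbit, $\Lambda_i(y)=\limsup_{T\to\infty}T^{-1}\log Z_i(y;[0,T])\ge0$. If $i$ is present, then $\Lambda_i(y)=0$.*

**Proof.** (a) The term $k=1$ gives the lower bound. The matrix factor is at most $d(3/2)^k$, and the kernel factors integrate to at most $|J|$. This bounds $Z^{1/3}$. Choose $\omega>0$ with

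$$
\int_0^\infty e^{-\omega r}p(r)\,dr\le\tfrac13. \tag{3.4}
$$

The $k$-th term of $Z(J)$ is then at most $3d|J|e^{\omega|J|}2^{-k}$. Finiteness and continuity follow.

(b) Choose a chain in each interval $[a_k,a_k+L]$. For $k<l$, let $u$ be the last point of the $k$-th chain, and insert $d$ increasing points in $(u,u+1)$. These are the last $d$ points before $a_{k+1}$, so the combined chain determines all the choices.

The inserted matrices have product at least $c_0\mathbf 1\mathbf 1^{\top}$, which separates the matrix factors of consecutive chains. The inserted kernel factors integrate to at least $p(1)^d/d!$. The jump to the next chain has length at most $2(a_{k+1}-a_k)$. Now use Lemma 2.2(a).

(c) On $[s,s+T+2]$ we have

$$
x(t)\ge\tfrac12p(T+3)\,\underline x(s)\mathbf 1+\int_s^tp(t-u)b(u)x(u)\,du .
$$

Iteration bounds $x(t)$ below by a sum over the chains in $(s,t)$. For $t\ge s+T+1$, keep only those made of a chain in $[s,s+T]$ followed by $d$ points inserted as in (b). This gives

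$$
x(t)\ge c\,p(T+3)^2Z([s,s+T])\,\underline x(s)\mathbf 1 .
$$

(d) Expanding (2.1) for $\phi_i$ in a Neumann series yields

$$
S_i(T)Z_i(y;[0,T])\le\int_0^T|b_i\phi_i|\,dt\le Z_i(y;[0,T]).
$$

Since $\frac12|\phi_i|\le|b_i\phi_i|\le\frac32|\phi_i|$, the formula follows, and (a) gives $\Lambda_i\ge0$. If $i$ is present, apply (c) to the bounded function $y_i$ to see that $Z_i(y;[0,T])$ grows at most polynomially. □

**Lemma 3.5.** *Suppose that every ergodic boundary state on $\Omega(\mathcal Q)$ is invadable. Then there are $\kappa,T_0>0$ such that*

$$
\max_{i\le n}Z_i(y;[0,T])\ge e^{\kappa T}\qquad\text{for all }y\in\Omega_0(\mathcal Q),\ T\ge T_0 .
$$

**Proof.** Otherwise there are $T_k\to\infty$ and $y^k\in\Omega_0(\mathcal Q)$ with $\log Z_i(y^k;[0,T_k])=o(T_k)$ for every $i$. Along a subsequence, the occupation measures of $t\mapsto\tau_ty^k$ on $[0,T_k]$ converge to an invariant probability measure $\pi$ on $\Omega_0(\mathcal Q)$.

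Fix $i$ and $L\ge2$. The function $h=\log Z_i(\cdot\,;[0,L])$ is continuous and nonnegative. Put $l=\lfloor T_k/(2L)\rfloor-1$. For $s\in[0,2L]$, Lemma 3.4(b) gives

$$
\sum_{j=0}^{l-1}h(\tau_{s+2jL}\,y^k)\le\log Z_i(y^k;[0,T_k])+Cl\log L .
$$

Integrate over $s$, divide by $2Ll$, and let $k\to\infty$. We obtain $\int h\,d\pi\le C\log L$, with $C$ independent of $L$.

Consequently $\sum_{k\ge1}2^{-k}\log Z_i(y;[0,2^k])<\infty$ almost surely. Since $Z_i$ increases with the interval, $\Lambda_i=0$ almost surely. This holds for every $i$, so some ergodic component of $\pi$ is a boundary state that is not invadable. This is a contradiction. □

The next lemma produces a stationary strict supersolution from a zero exponent, after an arbitrarily small reduction of the coefficient.

**Lemma 3.6.** *Let $\pi$ be an ergodic state with $\Lambda_i=0$ almost surely, and let $\theta\in(1/3,1)$. Define*

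$$
\psi_i=\sum_{k\ge0}\mathcal T^k\mathbf 1,\qquad \mathcal Tv=\mathcal P_i(\theta b_iv).
$$

*For almost every $y$, the function $\psi_i$ is locally bounded on $[0,\infty)$ and satisfies*

$$
\psi_i=\mathbf 1+\mathcal P_i(\theta b_i\psi_i). \tag{3.5}
$$

**Proof.** We omit the index $i$. First we show that

$$
q:=\pi\{Z([0,L])\ge RL^{1+\gamma}\}\le CR^{-1/(1+\gamma)}\qquad(L\ge1,\ R>0). \tag{3.6}
$$

Assume $q>0$. Call $k\ge0$ good if $Z([2kL,2kL+L])\ge RL^{1+\gamma}$. By Birkhoff's theorem for $\tau_{2L}$, the density of good indices exists almost surely and has mean $q$. Hence there is a $y$ with $\Lambda(y)=0$ whose good indices $k_1<k_2<\cdots$ have density at least $q$. Lemma 3.4(b) and the arithmetic–geometric mean inequality give

$$
Z([0,(2k_l+1)L])\ge RL^{1+\gamma}\Big[cR\Big(\frac{l-1}{2k_l}\Big)^{1+\gamma}\Big]^{l-1}.
$$

If $cR(q/2)^{1+\gamma}>1$, this forces $\Lambda(y)>0$. So (3.6) holds.

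Write $\theta=3^{-\alpha}$ with $0<\alpha<1$, and put $\epsilon=\alpha\gamma/4$. By (3.6), invariance and the Borel–Cantelli lemma, almost surely

$$
Z([-2L,0])\le L^{1+\gamma+\epsilon}\quad\text{for all large dyadic }L .
$$

Hölder's inequality gives $Z^\theta\le(Z^{1/3})^\alpha Z^{1-\alpha}$. For these $L$, Lemma 3.4(a) therefore yields

$$
p(L^{1-\epsilon})Z^\theta([-2L,0])\le CL^{-(1-\epsilon)(1+\gamma)+\alpha+(1-\alpha)(1+\gamma+\epsilon)}\le CL^{-\alpha\gamma+3\epsilon}=CL^{-\epsilon}. \tag{3.7}
$$

With the convention $t_{k+1}=0$, set

$$
H^\theta(L)=d+\sum_{k\ge1}\theta^k\int_{-L<t_1<\dots<t_k<0}\mathbf 1^{\top}b(t_k)\cdots b(t_1)\mathbf 1\prod_{l=1}^kp(t_{l+1}-t_l)\,dt_1\cdots dt_k .
$$

Then $H^\theta(L)\uparrow|\psi(0)|$ as $L\to\infty$.

We need a rough bound for $H^1$. We have $H^1(L)=|v(0)|$, where $v$ is the bounded solution of $v(t)=\mathbf 1+\int_{-L}^tp(t-u)b(u)v(u)\,du$ on $[-L,0]$. Also $\int_{-L}^0|bv|=Z([-L,0])$. Choose $a>0$ with $\int_0^ap\le1/3$. Splitting the integral at $t-u=a$ gives

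$$
\sup|v|\le d+\tfrac12\sup|v|+p(a)Z([-L,0]).
$$

Thus $H^1(2L)\le CL^3$ for all large dyadic $L$.

The difference $H^\theta(2L)-H^\theta(L)$ comes from chains with $t_1\le-L$. Those with $k>L^\epsilon$ contribute at most $\theta^{L^\epsilon}H^1(2L)$. Each of the others has a gap $t_{l+1}-t_l\ge L^{1-\epsilon}$. Cut the chain at such a gap, and use

$$
\mathbf 1^{\top}AB\mathbf 1\le(\mathbf 1^{\top}A\mathbf 1)(\mathbf 1^{\top}B\mathbf 1)\qquad(A,B\ge0).
$$

The earlier part is counted in $Z^\theta([-2L,0])$. The later part, which may be empty, is counted in $H^\theta(2L)$. By (3.7),

$$
H^\theta(2L)\le H^\theta(L)+CL^3\theta^{L^\epsilon}+CL^{-\epsilon}H^\theta(2L).
$$

Both $L^3\theta^{L^\epsilon}$ and $L^{-\epsilon}$ are summable over dyadic $L$. Hence $H^\theta$ is bounded and $\psi(0)$ is finite.

Equation (3.5) follows by monotone convergence. Since $p$ decreases, the partial sums of the series for $\psi$ satisfy

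$$
\psi^{(k+1)}(t)\le\psi(0)+\int_0^tp(t-u)b(u)\psi^{(k)}(u)\,du\qquad(t\ge0).
$$

Induction with (3.4) gives $|\psi(t)|\le2|\psi(0)|e^{\omega t}$. □

**Theorem 3.7.** *Let Assumption 3.1 hold, and let $\mathcal Q\subset\mathcal C$ be compact.*

(A) *If every ergodic boundary state on $\Omega(\mathcal Q)$ is invadable, then (3.1) holds for some $\eta,\varepsilon>0$.*

(B) *Suppose that an ergodic boundary state $\pi$ on $\Omega(\mathcal Q)$ is not invadable. For every $\eta>0$ and every initial value with positive population entries, there is an $\eta$-solution such that $\limsup_{t\to\infty}\operatorname{dist}(X(t),\mathcal Q)\le\eta$ and $x_i(t)\to0$ for every $i$ absent from $\pi$.*

*Consequently, the following are equivalent:*

1. *System (1.1) is robustly persistent.*
2. *Every ergodic boundary state is invadable.*
3. *Every orbit $y$ with an absent population has an absent population $i$ with $\Lambda_i(y)>0$.*

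**Proof of (A).** Let $X$ be an $\eta$-solution with $X\in\mathcal Q$ and $|\xi|\le2\eta$ after time $t_0$. For small $\eta$, the matrices $b_i=\mathrm{Id}+(G_i(X)+\xi_i)/M$ satisfy (3.3) after $t_0$, with $c_0$ independent of $X$ and $\eta$.

In (2.1) for $x_i$, the integral over $[0,t_0]$ is $O(t^{-1-\gamma_i})$, while $S_i(t)x_i(0)\ge ct^{-\gamma_i}\mathbf 1$. Their sum is eventually nonnegative. So Lemma 3.4(c) applies for all large $s$. For $V=\prod_{i\le n}\underline x_i$ it gives

$$
V(s+T+2)\ge c\,T^{-4n}\,V(s)\prod_{i\le n}Z_i([s,s+T]), \tag{3.8}
$$

where $Z_i$ is formed from the perturbed $b_i$, and $c$ is independent of $X$, $\eta$ and $T$. Take $\kappa,T_0$ from Lemma 3.5. Fix $T\ge\max\{T_0,2\}$ with $cT^{-4n}e^{\kappa T}\ge3$. Every factor $Z_i$ in (3.8) is then at least one.

We claim that there are $\eta,\varepsilon_0>0$ such that every $\eta$-solution that eventually stays in $\mathcal Q$ satisfies, for all large $s$,

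$$
V(s)\le\varepsilon_0\quad\Longrightarrow\quad V(s+T+2)\ge2V(s). \tag{3.9}
$$

Suppose not. For each large $k$ there is a $(1/k)$-solution $X^k$ that violates (3.9) with $\varepsilon_0=1/k$ at arbitrarily late times. Choose $t_k$ after which $X^k\in\mathcal Q$ and $|\xi^k|\le2/k$. Then choose a violating time $s_k\ge t_k+2k$ at which (3.8) holds. Take it so late that, in (2.1), the initial term and the integral over $[0,t_k]$ total at most $1/k$ for $t\ge s_k-k$.

The remaining integrands in (2.1) are bounded uniformly in $k$. By Arzelà–Ascoli and dominated convergence, a subsequence of $X^k(s_k+\cdot)$ converges locally uniformly to some $y\in\Omega(\mathcal Q)$. Since $V^k(s_k)\to0$, a population entry of $y$ vanishes somewhere in $[-1,0]$. Thus $y\in\Omega_0(\mathcal Q)$. Lemmas 3.4(a) and 3.5, with (3.8), give

$$
\liminf_{k\to\infty}V^k(s_k+T+2)/V^k(s_k)\ge3 .
$$

This contradiction proves the claim.

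Put $c_1=cT^{-4n}$. By (3.8) and (3.9), for all large $s$,

$$
V(s+T+2)\ge\min\{2V(s),\,c_1\varepsilon_0\}. \tag{3.10}
$$

Since $V$ is positive and continuous, $V\ge c_1\varepsilon_0$ eventually. Each factor of $V$ is eventually bounded above by a constant depending only on $\mathcal Q$. This proves (3.1).

**Proof of (B).** *Step 1: A recurrent orbit.* Fix $\theta\in(1/3,1)$. Lemma 3.6 applies to every absent population. Define

$$
w_i=\theta b_i\psi_i\quad\text{for absent }i,\qquad w_j=y_j+f_j(y)/M\quad\text{for all other }j .
$$

Let $\|\cdot\|_j$ be the norm of $L^1((0,\infty),p_j(r)\,dr)$. By (3.5) at $t=0$, the map $W(y)=(w_j(-\cdot))_{j\le m}$ almost surely takes values in the product of these separable spaces. It is measurable, and $W(\tau_Ly)=(w_j(L-\cdot))_j$.

By Lemma 2.3, we can choose $y$ and a sequence of integers $L\to\infty$ such that

$$
\epsilon_j(L):=\|w_j(L-\cdot)-w_j(-\cdot)\|_j\to0\qquad\text{for all }j .
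$$

We also require that $y$ satisfy Lemma 3.6 for each absent $i$, and that each entry of each present population have a positive time average. Both properties hold almost surely. Below, $o(1)$ refers to this sequence of $L$.

*Step 2: Closing the orbit.* A tilde denotes the $L$-periodic function that agrees with a given function on $(0,L]$. We show that

$$
\Delta:=\max_j\|\tilde w_j(-\cdot)-w_j(-\cdot)\|_j=o(1).
$$

The interval $(0,L)$ contributes at most $\epsilon_j(L)$ to the $j$-th norm. The integral of $p_j(r)|w_j(-r)|$ over $(L,\infty)$ tends to zero. Finally, $\sum_{k\ge1}p_j(kL)\le Cp_j(L)$, so

$$
\int_L^\infty p_j(r)|\tilde w_j(-r)|\,dr\le Cp_j(L)\int_0^L|w_j(L-r)|\,dr\le C\epsilon_j(L)+C\int_0^Lp_j(L)|w_j(-r)|\,dr .
$$

The last integral tends to zero by dominated convergence.

For $0<u\le L$, it follows that

$$
|\mathcal P_j\tilde w_j(u)-\mathcal P_jw_j(u)|\le\int_0^\infty p_j(u+r)|\tilde w_j(-r)-w_j(-r)|\,dr\le\Delta. \tag{3.11}
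$$

If $j$ is not absent, then $\mathcal P_jw_j=y_j$, and so $|\mathcal P_j\tilde w_j-\tilde y_j|\le\Delta$.

For a present population $j$ we need a relative bound. Since $w_j$ is bounded, the integral in (3.11) is also at most $CS_j(u)$. Let $v$ be an entry of $y_j$, with time average $\bar v>0$. For each $a\in(0,1)$ and all large $u$,

$$
v(u)\ge\tfrac12p_j(au)\int_{(1-a)u}^uv(r)\,dr\ge c\,\bar v\,(au)^{-\gamma_j},
$$

with $c$ independent of $a$. Hence $v(u)/S_j(u)\to\infty$. As $v$ is positive and continuous on $[0,\infty)$,

$$
\sup_{u>0}\frac{\min\{\Delta,CS_j(u)\}}{v(u)}=o(1).
$$

So the entrywise ratios of $\mathcal P_j\tilde w_j$ to $\tilde y_j$ are $1+o(1)$, uniformly in time.

For an absent population $i$, take $L$ so large that $\Delta\le1/2$. Then (3.5) and (3.11) give

$$
\mathcal P_i(\theta\tilde b_i\tilde\psi_i)\le\tilde\psi_i-\tfrac12\mathbf 1\le\rho\,\tilde\psi_i \tag{3.12}
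$$

for some $\rho<1$, because $\tilde\psi_i$ is bounded.

*Step 3: The perturbed solution.* Starting from the prescribed initial value, define

$$
\begin{aligned}
x_i(t)&=S_i(t)x_i(0)+\int_0^tp_i(t-u)\,\theta\tilde b_i(u)x_i(u)\,du&&\text{for absent }i,\\
x_j(t)&=S_j(t)x_j(0)+\int_0^tp_j(t-u)\,\tilde w_j(u)\,du&&\text{for all other }j.
\end{aligned}
$$

The first line is a linear Volterra equation with a positive continuous solution. Let $h(t)$ be the largest entrywise ratio of $x_i(t)$ to $\tilde\psi_i(t)\ge\mathbf 1$. By (3.12), $h(t)\le|x_i(0)|+\rho\sup_{[0,t]}h$, so $h$ is bounded. The initial term and the integral over any fixed interval tend to zero. Hence $\limsup h\le\rho\limsup h$, and $x_i(t)\to0$.

In the second line, $x_j(t)$ is an average of $x_j(0)$ and values of $\tilde w_j$. Present populations therefore have positive lower bounds, and auxiliary variables stay in compact subsets of their intervals. Also $x_j(t)-\mathcal P_j\tilde w_j(t)\to0$. Thus $X$ stays in a compact subset of $\mathcal C$, and

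$$
\limsup_{t\to\infty}|X(t)-\tilde y(t)|=o(1).
$$

For present $j$, let $R_j(t)$ be the positive diagonal matrix with $R_jx_j=\tilde y_j$. It is bounded, and Step 2 gives $\limsup_t|R_j(t)-\mathrm{Id}|=o(1)$. By Lemma 2.2(b), $X$ solves the equations of Definition 3.2 with

$$
\xi_j=\begin{cases}
G_j(\tilde y)-G_j(X)-(1-\theta)M\tilde b_j,& j\text{ absent},\\
G_j(\tilde y)-G_j(X)+M\tilde b_j(R_j-\mathrm{Id}),& j\text{ present},\\
f_j(\tilde y)-f_j(X)+M(\tilde y_j-x_j),& j>n.
\end{cases}
$$

These functions are bounded. For $j\le n$, the matrix $G_j(X)+\xi_j$ equals $M(\theta\tilde b_j-\mathrm{Id})$ or $M(\tilde b_jR_j-\mathrm{Id})$, so its off-diagonal entries are nonnegative. Uniform continuity near $\mathcal Q$ gives

$$
\limsup_{t\to\infty}|\xi(t)|\le C(1-\theta)+o(1),
$$

with $C$ independent of $\theta$. Choosing first $\theta$ close to one and then $L$ large proves (B).

**Proof of the equivalence.** Part (A) shows that 2 implies 1. Part (B), with a compact neighbourhood of $\mathcal Q$ in $\mathcal C$, shows that 1 implies 2. Lemmas 3.5 and 3.4(d) show that 2 implies 3, and the converse is immediate. □

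For an unstructured population, the usual mean growth rate gives a sufficient test.

**Corollary 3.8.** *Let Assumption 3.1 hold, let $d_i=1$, and let $i$ be absent from an ergodic state $\pi$. If $\int G_i(y(0))\,d\pi>0$, then $\pi$ is invadable.*

**Proof.** Otherwise Lemma 3.6 applies for every large $M$. Put $\chi(v)=\log\min\{v,R\}$. By (3.5) and Jensen's inequality, $\chi(\psi_i)\ge\mathcal P_i\chi(\theta b_i\psi_i)$. Invariance gives

$$
\int\big[\chi(\theta b_i\psi_i)-\chi(\psi_i)\big](0)\,d\pi\le0 .
$$

The integrand converges boundedly to $\log(\theta b_i(0))$ as $R\to\infty$. Letting $\theta\to1$ yields $\int M\log(1+G_i(y(0))/M)\,d\pi\le0$. Now let $M\to\infty$ to obtain a contradiction. □

## 4. Applications

Throughout this section, every $d_i=1$, all orders lie in $(0,1)$, and $\mathcal K$ is locally Lipschitz.

### 4.1. Reduction of the criterion to the inclusion (1.2)

We write $\mathbb E$ for the expectation under an ergodic state. Functions are evaluated at time zero unless a time is shown.

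**Lemma 4.1.** *In an ergodic state, let $j$ be an auxiliary variable or a present population. Then*

$$
\mathbb Ef_j(y)=0,\qquad\mathbb E[y_jf_j(y)]\ge0,\qquad\mathbb E[\dot y_j\,\mathcal K_j(y)]\le0,
$$

*and $\mathbb EG_j(y)\le0$ if $j\le n$. The three inequalities are strict unless $y_j$ is almost surely constant in time.*

**Proof.** Taking expectations in (3.2) gives $\mathbb Ef_j(y)=0$.

Orbits are Lipschitz. Indeed, split each kernel as $p=(p-p(a))^++\min\{p,p(a)\}$. The first part has small mass when $a$ is small, and the second has bounded variation. Since $f$ is Lipschitz on $\mathcal Q$, (3.2) gives

$$
\|\tau_hy-y\|_\infty\le\tfrac12\|\tau_hy-y\|_\infty+Ch\qquad(h>0).
$$

By Fubini's theorem and invariance, $\dot y(0)$ exists almost surely. Moreover, the time derivative of any $C^1$ function of $y(t)$ has mean zero.

Put $u=y_j$. Let $\chi$ be $C^1$, with $\chi'\ge c_\chi>0$, on a compact interval containing all values of $u$. Define

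$$
D(r)=\mathbb E\big[\chi(u(0))\big(u(0)-u(-r)\big)\big],\qquad\varrho(r)=\mathbb E|u(r)-u(0)|^2 .
$$

Strong convexity of a primitive of $\chi$, together with invariance, gives $D\ge c_\chi\varrho/2$. By (2.2) and Fatou's lemma,

$$
\mathbb E[\chi(u)f_j(y)]\ge\frac{c_\chi}2\int_0^\infty\nu\varrho\,dr. \tag{4.1}
$$

The function $D$ is bounded and Lipschitz, with $D(0)=0$. Differentiating $\mathbb E[\chi(u(r))u(0)]$ and using $\mathbb E[\chi'(u)u\dot u]=0$, we find

$$
D'(r)=\mathbb E\big[\chi'(u(0))\dot u(0)\big(u(0)-u(-r)\big)\big].
$$

Hence (2.2), integration by parts and Fatou's lemma give

$$
\mathbb E[\chi'(u)\dot uf_j(y)]=\lim_{M\to\infty}\int_0^\infty M|p'|D\,dr\ge\frac{c_\chi}2\int_0^\infty|\nu'|\varrho\,dr. \tag{4.2}
$$

Here the boundary term at zero vanishes because $rp(r)\to0$, and $Mp'\to\nu'$ by convexity.

Take $\chi(u)=u$ in (4.1), and also in (4.2) if $j>n$. For $j\le n$, take $\chi(u)=-1/(u+\epsilon)$ in (4.1) and $\chi(u)=\log(u+\epsilon)$ in (4.2), and let $\epsilon\downarrow0$. The constants $c_\chi$ stay bounded away from zero, and $f_j(y)/(u+\epsilon)\to G_j(y)$ boundedly. This proves the inequalities. They are strict unless the continuous function $\varrho$ vanishes identically. □

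For $A\subsetneq\{1,\dots,n\}$, the corresponding *proper face* is $\{X\in\mathcal C:x_i=0\text{ for all }i\le n,\ i\notin A\}$. Its free coordinates are those in $A$ and the auxiliary ones.

**Theorem 4.2.** *Under the assumptions of this section, suppose that on each proper face there are weights $c_j>0$ such that $(c_j\mathcal K_j)_j$, with $j$ ranging over the free coordinates, is either monotone or the gradient of a $C^1$ function. Then (1.1) is robustly persistent if and only if (1.2) has no solution with a zero population coordinate.*

**Proof.** Take an ergodic boundary state, and let $A$ be its set of present populations. In the monotone case, put $\bar y=\mathbb Ey$. Then

$$
0\le\mathbb E\sum_jc_j\big(\mathcal K_j(y)-\mathcal K_j(\bar y)\big)(y_j-\bar y_j)=\sum_{j\in A}c_j\bar y_j\,\mathbb EG_j(y)-\sum_{j>n}c_j\,\mathbb E[y_jf_j(y)].
$$

In the gradient case, $\sum_jc_j\mathbb E[\dot y_j\mathcal K_j(y)]=0$. In both cases, Lemma 4.1 forces all coordinates to be constant in time. By ergodicity, the state is concentrated at an equilibrium $e$.

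This equilibrium is not invadable exactly when $G_i(e)\le0$ for all $i\le n$ with $e_i=0$. Together with $f(e)=0$, this is (1.2). Theorem 3.7 completes the proof. □

No monotonicity or gradient structure is needed in the interior. This has the following consequence.

**Corollary 4.3.** *Let $m=n=3$ and $G_i(X)=r_i-\sum_ja_{ij}x_j$, with all $a_{ii}>0$. For any orders in $(0,1)$, the system is robustly persistent if and only if (1.2) has no boundary solution. In particular, (1.3) is robustly permanent for all $0<\alpha<1<\beta$ and all orders in $(0,1)$.*

**Proof.** Consider a face with two free coordinates $i,j$.

- If $a_{ij}a_{ji}>0$, weights with $c_ia_{ij}=c_ja_{ji}$ give a gradient.
- If $a_{ij}a_{ji}<0$, weights with $c_ia_{ij}=-c_ja_{ji}$ give a monotone operator.
- If, say, $a_{ji}=0$, a small ratio $c_i/c_j$ gives a monotone operator.

Smaller faces are immediate, so Theorem 4.2 applies.

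For (1.3), an equilibrium containing exactly species $1$ and $2$ would satisfy $(1-\beta)x_1+(\alpha-1)x_2=0$, which is impossible. By cyclic symmetry, the boundary equilibria are the origin and the unit vectors. At each of them some missing species has growth rate $1$ or $1-\alpha>0$. Finally,

$$
x_i+{}_0^cD_t^{\gamma_i}x_i\le x_i(2+|\xi|-x_i)\le(2+|\xi|)^2/4 .
$$

By (2.1) with $M=1$, every $\eta$-solution satisfies $\limsup x_i\le(2+\eta)^2/4$. □

### 4.2. The lung cancer model

The model in [1] describes primary tumour cells $N$, immune cells $I$ and metastatic cells $P$:

$$
\begin{aligned}
{}_0^cD_t^\gamma N&=N\big(\lambda(1-N/K)-\mu P-\beta_1I\big),\\
{}_0^cD_t^\gamma I&=s_0+\varphi_2N^2-\varphi_3I-\beta_2IP,\\
{}_0^cD_t^\gamma P&=P(\sigma N-\delta-\beta_3I).
\end{aligned} \tag{4.3}
$$

We regard the influx $s_0=\varphi_1I_0$ as a fixed parameter. The populations are $N$ and $P$, and $I\in(0,\infty)$ is auxiliary. Since $\partial f_I/\partial I<0$, while $\partial f_N/\partial N>0$ near the origin, neither $f$ nor $-f$ is monotone. We therefore do not use [1, Theorem 4.2].

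Set

$$
\mathcal R_1=\frac{\lambda\varphi_3}{\beta_1s_0}.
$$

The equations $\lambda(1-N/K)=\beta_1I$ and $\varphi_3I=s_0+\varphi_2N^2$ have a positive solution $(N_1,I_1)$ exactly when $\mathcal R_1>1$, and it is then unique. In that case set

$$
\mathcal R_2=\frac{\sigma N_1}{\delta+\beta_3I_1}.
$$

**Theorem 4.4.** *Let $0<\gamma<1$, and let all parameters in (4.3) be positive. The model is robustly permanent if and only if $\mathcal R_1>1$ and $\mathcal R_2>1$. Equivalently, (1.2) has no solution with $NP=0$. Moreover:*

(a) *If $\mathcal R_1\le1$, then for every $\eta>0$ and every positive initial value, some $\eta$-solution has $N,P\to0$.*

(b) *If $\mathcal R_1>1$, there are $\eta,\varepsilon>0$ such that every $\eta$-solution has $\liminf N\ge\varepsilon$.*

(c) *If $\mathcal R_1>1\ge\mathcal R_2$, then for every $\eta>0$ and every positive initial value, some $\eta$-solution has $P\to0$.*

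**Proof.** We first find an absorbing set. Suppose that $|\xi|\le\min\{1,\delta/2,s_0/2\}$ eventually. For $Y=\sigma N+\mu P$ we then have

$$
\frac\delta2Y+{}_0^cD_t^\gamma Y\le\sigma N\Big(\frac\delta2+\lambda+1-\frac{\lambda N}K\Big)\le C .
$$

By (2.1), eventually $N,P\le R$, with $R$ depending only on the parameters. It follows that eventually

$$
\varphi_3I+{}_0^cD_t^\gamma I\le s_0+\varphi_2R^2+1,\qquad(\varphi_3+\beta_2R)I+{}_0^cD_t^\gamma I\ge s_0/2 .
$$

Thus, for small $\eta$, all $\eta$-solutions eventually stay in one compact set $\mathcal Q\subset\mathcal C$. When $\xi=0$, the same estimates apply from $t=0$, with $R$ depending also on the initial value. So the positive local solutions of (4.3) are global.

Next we determine the ergodic boundary states. If $N$ is absent, then $\mathbb Ef_P=0$ forces $P$ to be absent. So $P$ is absent in every boundary state. Lemma 4.1 gives $\operatorname{Cov}(I,f_I)\ge0$, that is,

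$$
\varphi_2\operatorname{Cov}(N^2,I)\ge\varphi_3\operatorname{Var}I. \tag{4.4}
$$

If $N$ is absent, then $I$ is constant, and the state is the equilibrium $(N,I,P)=(0,s_0/\varphi_3,0)$.

If $N$ is present, Lemma 4.1 also gives

$$
0\le\mathbb E[Nf_N]-\mathbb E[N^2]\,\mathbb EG_N=-\frac\lambda K\operatorname{Cov}(N^2,N)-\beta_1\operatorname{Cov}(N^2,I).
$$

The first covariance is positive unless $N$ is constant, and the second is nonnegative by (4.4). Hence $N$ is constant. By (4.4), so is $I$, and the state is $(N_1,I_1,0)$.

The first equilibrium is invadable exactly when $\mathcal R_1>1$, and the second exactly when $\mathcal R_2>1$. Theorem 3.7 gives the equivalence, (a) and (c).

For (b), regard $P$ as an auxiliary variable with values in $\mathbb R$, and keep the same $\mathcal Q$, on which $P\ge0$. The perturbation of the $P$-equation is now additive, bounded and eventually $O(\eta)$. The only ergodic state on $\Omega(\mathcal Q)$ with $N$ absent is the first equilibrium, which is invadable. Apply Theorem 3.7(A). □

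## 5. Results and discussion

Inequality (3.10) explains the contrast with order one. Near the boundary, the product of the populations doubles in a fixed time, because one exponential gain outweighs all the polynomial losses. For (1.3) with $\alpha+\beta>2$, lowering the orders below one by any amount changes the outcome from non-persistence to permanence. A fractional model can therefore predict coexistence purely because of its choice of derivative.

Theorem 4.2 gives the inclusion approach of [1] a dynamical meaning, with the per capita operator $\mathcal K$ in place of $f$. For example, if $\mathcal K$ is strictly monotone and (1.2) is solvable, its unique solution decides robust persistence for all orders below one. The thresholds of the lung cancer model are likewise independent of $\gamma$. The parameters used in [1] give $s_0=30$ and $\mathcal R_1=0.01$, so they fall under Theorem 4.4(a).

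Two limits should be kept in mind. First, necessity concerns robust persistence. The perturbation in Theorem 3.7(B) may be large for a finite time and may have either sign. It need not be a feasible therapy, and we do not claim that unperturbed solutions become extinct.

Second, equilibria do not suffice in general. Take an auxiliary oscillator $z'=(1+\mathrm i-\|z\|^2)z$ in $\mathbb C\cong\mathbb R^2$, and one population with $G=1-2\|z\|^2-x$. The only boundary equilibrium is invadable, but the periodic state on $\|z\|=1$ is not.

## 6. Conclusion and future research

Under Assumption 3.1, robust persistence of a Caputo population system is equivalent to invasibility of its ergodic boundary states. Under the face conditions of Theorem 4.2, and for the lung cancer model, this reduces to a normal cone inclusion. Our lower bounds come from compactness, so their size as the orders tend to one remains to be determined. It would also be useful to know whether autonomous perturbations suffice in Theorem 3.7(B), and how much memory a numerical scheme must retain in order to preserve permanence.
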